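\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bs}{\mathbf{s}}

\title{\bf Total variation limit theorems for reversible continuous-time Markov processes, and exact tails under a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoeffding's inequality bounds the tails of $S_t=\int_0^tg(X_s)\dd s$, where $X$ is a Markov process with invariant probability distribution $\pi$. Finer results on the law of $S_t$ usually need a non-lattice or smoothness hypothesis. We remove these hypotheses for two classes of stationary continuous-time processes.

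First, let $X$ be reversible, or satisfy the sector condition. If $S_t/B(t)$ converges in distribution to a law on $\R$ with no atom at $0$, and $B$ is regularly varying with index different from $1$, then it converges in total variation. In particular, the Kipnis--Varadhan central limit theorem holds in total variation whenever its limit is non-degenerate.

Second, let $X$ have an $\LL^2(\pi)$-spectral gap $\lambda$, and let $g:E\to[a,b]$ be centered with asymptotic variance $\sigma^2>0$. If $N=\lambda^2\sigma^2t/(b-a)^2\ge1$, we determine $\PP_\pi(S_t/t\ge\varepsilon)$ up to a relative error $C/N$ for $0\le\varepsilon\le c\lambda\sigma^2/(b-a)$, with absolute constants $c$ and $C$. Under both hypotheses we obtain a Berry--Esseen bound in total variation, whose constant depends only on the sector constant. A family of finite chains shows that this dependence cannot be removed.
\end{abstract}

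\section{Introduction}

For $n$ independent and identically distributed random variables in $[a,b]$, Hoeffding's inequality \cite{Hoe} states that the sample mean exceeds its expectation by $\varepsilon$ with probability at most $\exp\{-2n\varepsilon^2/(b-a)^2\}$. Nothing else about the common law is needed. Sharper statements do need more. The exact tail asymptotics of Bahadur and Ranga Rao \cite{BR} take different forms for lattice and non-lattice laws. By Prokhorov's theorem \cite{Pro}, the central limit theorem holds in total variation if and only if some convolution power has an absolutely continuous component.

For a continuous-time Markov chain (CTMC) $X$, the sum is replaced by
\[
S_t=\int_0^tg(X_s)\dd s .
\]
Liu, Liu and Zhou \cite{LLZ} considered chains with invariant distribution $\pi$ and $\LL^2(\pi)$-spectral gap $\lambda$. Under a regularity assumption, they proved for $g:E\to[a,b]$ that
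\begin{equation}\label{hoeffding}
\PP_\pi\big(S_t/t-\pi(g)\ge\varepsilon\big)\le\exp\Big\{-\frac{\lambda t\varepsilon^2}{(b-a)^2}\Big\}.
\end{equation}
Their proof applies the discrete-time bound of Fan, Jiang and Sun \cite{FJS} to skeleton chains. Related inequalities are due to Lezaud \cite{Lez}, who also gave a Berry--Esseen bound for distribution functions, and to Guillin et al.\ \cite{GLWY}. Huang and Li \cite{HL} and Zhu \cite{Zhu} have recently obtained Bernstein-type bounds under weaker assumptions. For ergodic reversible processes, Kipnis and Varadhan \cite{KV} proved the central limit theorem without any gap.

Local and exact results for Markov processes have followed the discrete-time pattern. Ferr\'e, Herv\'e and Ledoux \cite{FHL} proved a local limit theorem under a spectral gap and a non-lattice condition. Kontoyiannis and Meyn \cite{KM} obtained exact large deviations for geometrically ergodic processes, again with hypotheses on the lattice structure. G\"otze and Hipp \cite{GH} based their expansions on a conditional Cram\'er condition, which Kusuoka and Yoshida \cite{KY} replaced by non-degeneracy of a Malliavin covariance. Densities have been studied for finite state spaces \cite{HLe} and for Gaussian and Poisson functionals \cite{DLS,CP}. These methods use a small set, a differential structure, or a separate hypothesis on the function $g$.

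We show that continuous time itself supplies the smoothness, under assumptions on the process alone.
\begin{itemize}
\item Under reversibility, or the sector condition, a limit theorem for $S_t$ automatically holds in total variation. We only require a regularly varying normalization of index different from $1$ and a limit with no atom at $0$ (Theorem \ref{T1}). No gap, minorization or regularity of $g$ is assumed. Theorem \ref{T2} treats vectors and triangular arrays.
\item Under the spectral gap used in (\ref{hoeffding}), every bounded non-constant $g$ satisfies a Cram\'er condition with explicit constants. For $\varepsilon$ up to a level that does not depend on $t$, the bound (\ref{hoeffding}) can then be replaced by a formula with relative error $O(1/t)$ (Theorem \ref{T3}).
\end{itemize}
Both statements are false in discrete time, already for coin tossing.

The main idea is to give the skeleton chain a complex step. This shows that the characteristic function of a time \emph{average} is a bounded analytic function of the length of the time interval, uniformly in the frequency. Cutting $[0,t]$ into pieces and moving the cut points then gives an integration by parts formula. Perturbing time is an established device for Poisson functionals \cite{CP}, and combining weak convergence with uniform smoothness is familiar from \cite{NP,BC}. To our knowledge, it is new that analyticity of the semigroup suffices. For Theorem \ref{T3} we also use a modified norm in the style of the hypocoercivity estimates of Bouin et al.\ \cite{BDMMS}, perturbation theory \cite{Kato}, and Daniels' saddle point method \cite{Dan}.

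Section \ref{s2} states the results. Section \ref{s3} proves the limit theorems in total variation, and Section \ref{s4} proves the estimates under a spectral gap. Section \ref{s5} constructs irreversible chains for which the gap controls intervals but not general sets.

\section{Main Results}\label{s2}

Let $\{X_t,t\ge0\}$ be a time-homogeneous Markov process on a measurable space $E$, jointly measurable in $(t,\omega)$, with an invariant probability distribution $\pi$. We assume that its semigroup $P_t$ is strongly continuous on the complex space $\LL^2(\pi)$, and denote the generator by $\A$. This includes all regular, irreducible and positive recurrent CTMCs. The inner product and norm of $\LL^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

A measurable $g:E\to\R^d$ is called \emph{admissible} if $\int_0^1|g(X_s)|\dd s<\infty$ $\PP_\pi$-a.s. Every $g\in\LL^1(\pi)$ is admissible. We write $\TV(U,V)=\sup_A|\PP(U\in A)-\PP(V\in A)|$, with the supremum over Borel sets.

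\begin{definition}
The process satisfies the sector condition with constant $K<\infty$ if
\[
|\operatorname{Im}\langle\A f,f\rangle|\le K\re\langle-\A f,f\rangle,\qquad f\in\mathcal D(\A).
\]
It has an $\LL^2(\pi)$-spectral gap $\lambda>0$ if
\[
\re\langle-\A f,f\rangle\ge\lambda\|f-\pi(f)\|^2,\qquad f\in\mathcal D(\A).
\]
\end{definition}

Reversible processes satisfy the sector condition with $K=0$. For an irreversible example, see \cite{Var}. The largest possible $\lambda$ is the gap $\lambda(Q)$ of \cite{LLZ}.

\begin{theorem}\label{T1}
Assume the sector condition. Let $g:E\to\R$ be admissible, and let the initial distribution $\nu$ be absolutely continuous with respect to $\pi$. Let $B>0$ be regularly varying at infinity with index $H\ne1$. Suppose that, under $\PP_\nu$, $S_t/B(t)$ converges in distribution to a random variable $\zeta$ with $\PP(\zeta=0)=0$. Then $\zeta$ has a density, and
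\[
\lim_{t\to\infty}\TV\big(S_t/B(t),\zeta\big)=0 .
\]
\end{theorem}

\begin{remark}
The law of large numbers shows that $H=1$ must be excluded, and too large a normalization shows the same for an atom at $0$. The sector condition cannot be dropped either. Let $X$ wait at $0$ for an exponential time of mean $1$, cross $(0,1)$ at unit speed, and return to $0$. The time spent outside $0$ obeys the central limit theorem. However, it is an integer on $\{X_0=X_t=0\}$, an event whose stationary probability tends to $1/4$.
\end{remark}

In the next theorem $g$ is vector-valued, and the process may change with $n$.

\begin{theorem}\label{T2}
For each $n$, let $X^n$ have invariant distribution $\pi_n$ and satisfy the sector condition with a constant $K$ independent of $n$. Let $X^n_0$ have a density $h_n$ with respect to $\pi_n$, where
\begin{equation}\label{UI}
\lim_{M\to\infty}\sup_n\pi_n\big(h_n\mathbf 1_{\{h_n>M\}}\big)=0.
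\end{equation}
Let $g_n$ be admissible and $\R^d$-valued, and put $Z_n(u)=\int_0^ug_n(X^n_s)\dd s$ for $0\le u\le1$. Suppose that the finite-dimensional distributions of $Z_n$ converge to those of a jointly measurable process $Z$. Let
\[
\mathcal N=\big\{\exists\,\xi\ne0:\ \xi\cdot(Z(u)-uZ(1))=0\text{ for almost every }u\big\}.
\]
Then the measure $\PP(Z(1)\in\cdot\,,\,\mathcal N^c)$ is absolutely continuous, and
\[
\limsup_{n\to\infty}\TV\big(Z_n(1),Z(1)\big)\le\PP(\mathcal N).
\]
\end{theorem}

A constant sequence gives a statement about a fixed time.

\begin{corollary}
Assume the sector condition, and let $g:E\to\R^d$ be admissible, $\nu\ll\pi$ and $t>0$. Under $\PP_\nu$, the law of $S_t$ is absolutely continuous on the event that no affine hyperplane contains $g(X_s)$ for almost all $s\le t$.
\end{corollary}

\begin{corollary}[Kipnis--Varadhan theorem in total variation]\label{CKV}
Let $X$ be reversible and ergodic. Let the components of $g:E\to\R^d$ be centered and linearly independent in $\LL^2(\pi)$, and suppose that $\E_\pi|S_t|^2=O(t)$. Then, for every $\nu\ll\pi$, the law of $S_t/\sqrt t$ under $\PP_\nu$ converges in total variation to the centered normal law with covariance $\Sigma=\lim_{t\to\infty}t^{-1}\E_\pi[S_tS_t^{\top}]$.
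\end{corollary}

\begin{example}[Symmetric Exclusion]
Consider the symmetric simple exclusion process on $\Z^k$, started from a Bernoulli product measure of density in $(0,1)$. It is reversible and has no spectral gap. Kipnis \cite{Kip} proved that the centered occupation time of the origin has a non-degenerate normal limit after division by $t^{3/4}$, $\sqrt{t\log t}$ or $\sqrt t$, for $k=1$, $k=2$ or $k\ge3$ respectively. By Theorem \ref{T1}, all three limits hold in total variation.
\end{example}

We now turn to the setting of (\ref{hoeffding}). Assume a spectral gap $\lambda$, and let $g:E\to[a,b]$ satisfy $\pi(g)=0$ and $\|g\|>0$. Define
\[
\sigma^2=2\int_0^\infty\pi(gP_sg)\dd s,\qquad N=\frac{\lambda^2\sigma^2t}{(b-a)^2},
\]
\[
\Lambda(\beta)=\lim_{t\to\infty}\frac1t\log\E_\pi e^{\beta S_t},\qquad
\kappa(\beta)=\lim_{t\to\infty}e^{-t\Lambda(\beta)}\E_\pi e^{\beta S_t}.
\]
We shall see that $\sigma^2>0$, and that both limits exist and are analytic for $|\beta|<\lambda/(4(b-a))$. If $\beta$ solves $\Lambda'(\beta)=y$, put
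\[
I(y)=\beta y-\Lambda(\beta),\qquad
q_t(y)=\kappa(\beta)\sqrt{\frac{t}{2\pi\Lambda''(\beta)}}\;e^{-tI(y)}.
\]
Here and below, $2\pi$ is the usual number.

\begin{theorem}\label{T3}
There are absolute constants $c,C>0$ with the following properties. Assume that $X$ has a spectral gap $\lambda$, let $g$ be as above, and put $y_0=c\lambda\sigma^2/(b-a)$.
\begin{description}
\item[(i)] For all $t>0$ and $\theta\in\R$,
\[
\big|\E_\pi e^{i\theta S_t}\big|\le\sqrt5\exp\Big\{-\frac{\sigma^2t}{10}\min\Big(\theta^2,\frac{\lambda^2}{(b-a)^2}\Big)\Big\}.
\]
\item[(ii)] On $[-y_0,y_0]$, the function $q_t$ is well defined and $tI\le c^2N$. If $N\ge1$, every interval $A\subset[-y_0,y_0]$ satisfies
\begin{equation}\label{local}
\Big|\PP_\pi\Big(\frac{S_t}t\in A\Big)-\int_Aq_t(y)\dd y\Big|\le\frac CN\int_Aq_t(y)\dd y+Ce^{-2c^2N}.
\end{equation}
\item[(iii)] If the sector condition also holds and $N\ge1$, then (\ref{local}) is true for every Borel set $A\subset[-y_0,y_0]$, with $C$ replaced by a constant $C_K$ depending only on $K$.
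\end{description}
\end{theorem}

\begin{corollary}\label{Ctail}
Under the assumptions of Theorem \ref{T3}, if $N\ge1$ and $0\le\varepsilon\le y_0/2$, then
\begin{equation}\label{tail}
\PP_\pi\Big(\frac1t\int_0^tg(X_s)\dd s\ge\varepsilon\Big)=\Big(1+O\Big(\frac1N\Big)\Big)\int_\varepsilon^{y_0}q_t(y)\dd y,
\end{equation}
where the implied constant is absolute. If the sector condition also holds and $\Gamma$ is standard normal, then under $\PP_\pi$, for all $t>0$,
\begin{equation}\label{BE}
\TV\Big(\frac{S_t}{\sigma\sqrt t},\Gamma\Big)\le C_K\frac{b-a}{\lambda\sigma\sqrt t}.
\end{equation}
\end{corollary}

In particular, the constant in (\ref{BE}) is absolute for reversible processes. Its dependence on $K$ cannot be removed.

\begin{theorem}\label{T4}
For every $t\ge48$, there are an irreducible finite state CTMC with spectral gap at least $1/16$, and a centered indicator function $g$ with $\sigma^2\ge1/216$, such that under $\PP_\pi$
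\[
\TV\Big(\frac{S_t}{\sigma\sqrt t},\Gamma\Big)\ge\frac1{20}.
\]
\end{theorem}

\section{Proofs of Theorems \ref{T1} and \ref{T2}}\label{s3}

For a bounded functional $F$ of the path on $[0,t]$, define an operator on $\LL^2(\pi)$ by
\[
T_t[F]f=\E_\pi[F\,f(X_t)\mid X_0=\cdot\,].
\]
Its norm is at most $\|F\|_\infty$. By the Markov property, a product of functionals of consecutive time intervals corresponds to the product of their operators. For bounded complex $V$, the Feynman--Kac formula reads $T_t[\exp\int_0^tV(X_s)\dd s]=e^{t(\A+V)}$.

The proof has three steps. We establish analyticity in the length of an interval, deduce a smoothing estimate, and conclude by compactness. The sector condition is assumed throughout this section.

\subsection{Skeleton chains with a complex step}

For a real admissible $V$ and $\tau>0$, put
\[
U_V(\tau)=T_\tau\Big[\exp\Big\{\frac i\tau\int_0^\tau V(X_s)\dd s\Big\}\Big].
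\]

\begin{lemma}\label{Lan}
The map $\tau\mapsto U_V(\tau)$ is smooth, and for every $V$ and $k\ge0$,
\[
\|U_V^{(k)}(\tau)\|\le k!\Big(\frac{1+K}{\tau}\Big)^k .
\]
\end{lemma}

\begin{proof}
The operator $-\A$ is m-sectorial with vertex $0$. By \cite[Theorem IX.1.24]{Kato}, $P_t$ extends to a holomorphic family of contractions $P_z$ on the sector $\mathcal S=\{z\ne0:|\arg z|<\omega\}$, where $\omega=\arcsin\big((1+K^2)^{-1/2}\big)$.

First let $V$ be bounded, and set
\[
U_m(z)=\big(P_{z/m}\,e^{iV/m}\big)^m,\qquad z\in\mathcal S .
\]
Multiplication by $e^{iV/m}$ is unitary, so $U_m$ is a holomorphic family of contractions. For real $\tau>0$,
\[
U_m(\tau)=T_\tau\Big[\exp\Big\{\frac im\sum_{j=1}^mV(X_{j\tau/m})\Big\}\Big].
\]
Since $\E_\pi|V(X_s)-V(X_0)|^2=2\langle V-P_sV,V\rangle\to0$ as $s\to0$, the Riemann sums converge in mean square to $\tau^{-1}\int_0^\tau V(X_s)\dd s$. Hence $U_m(\tau)\to U_V(\tau)$ strongly. Vitali's theorem, applied to the matrix elements, shows that $U_V$ extends to a holomorphic family of contractions on $\mathcal S$.

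For general $V$, truncate at level $M$ and let $M\to\infty$. The corresponding operators converge strongly for real $\tau$, and Vitali's theorem applies again. The assertion follows from Cauchy's estimate on the disc with center $\tau$ and radius $\tau\sin\omega$.
\end{proof}

\subsection{Moving the cut points}

Fix $r\ge1$, and let $\Delta_r=\{\bs\in\R^r:0<s_1<\dots<s_r<1\}$. We always put $s_0=0$ and $s_{r+1}=1$. For an admissible $g:E\to\R^d$ and $\bs\in\Delta_r$, let $Y(\bs)=(Y_0,\dots,Y_r)$ be the vector of averages
\[
Y_j=\frac{S_{s_{j+1}}-S_{s_j}}{s_{j+1}-s_j},\qquad\text{and put}\quad D_j(\bs)=Y_{j-1}-Y_j,\quad 1\le j\le r .
\]
If $w(y)=\int e^{i\eta\cdot y}\mathfrak m(\mathrm d\eta)$ for a finite complex measure $\mathfrak m$ on $(\R^d)^{r+1}$, we write $\|w\|_*$ for the total variation of $\mathfrak m$.

\begin{lemma}\label{Lmove}
Let $\rho\in C_c^\infty(\Delta_r)$, $\|w\|_*<\infty$, $h,f\in\LL^2(\pi)$, $\xi\in\R^d$ and $1\le j\le r$. Then
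\[
F_j(x)=\int\rho(\bs)\,\E_\pi\Big[h(X_0)\,w(Y(\bs))\,e^{i\xi\cdot(S_1+xD_j(\bs))}f(X_1)\Big]\dd\bs
\]
is a smooth function of $x\in\R$, and $|F_j^{(k)}(x)|\le C\|w\|_*\|h\|\|f\|$. The constant $C$ depends only on $k$, $\rho$ and $K$.
\end{lemma}

\begin{proof}
We separate the times at which the path is cut from the weights given to the pieces. For $\bs\in\Delta_r$ and $\bs'\in\R^r$, with $s_0'=0$ and $s'_{r+1}=1$, define
\[
\Xi(\bs,\bs')=\E_\pi\Big[h(X_0)\,w(Y(\bs))\exp\Big\{i\sum_{l=0}^r(s'_{l+1}-s'_l)\,\xi\cdot Y_l(\bs)\Big\}f(X_1)\Big].
\]
Put $V_l=(\eta_l+(s'_{l+1}-s'_l)\xi)\cdot g$. By Fubini's theorem and the Markov property,
\[
\Xi(\bs,\bs')=\int\pi\big(h\,U_{V_0}(s_1-s_0)\cdots U_{V_r}(s_{r+1}-s_r)f\big)\,\mathfrak m(\mathrm d\eta).
\]
The functions $V_l$ do not depend on $\bs$. Lemma \ref{Lan} therefore gives
\[
\big|\partial_{s_j}^k\big(\rho(\bs)\Xi(\bs,\bs')\big)\big|\le C\|w\|_*\|h\|\|f\|\qquad\text{for all }\bs,\bs'\in\R^r,
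\]
where the product is extended by zero outside $\Delta_r$.

Let $\mathbf e_j$ be the $j$th unit vector. For $\bs'=\bs+x\mathbf e_j$ we have $\sum_l(s'_{l+1}-s'_l)Y_l(\bs)=S_1+xD_j(\bs)$. Thus
\[
F_j(x)=\int\rho(\bs)\,\Xi(\bs,\bs+x\mathbf e_j)\dd\bs=\int\rho(\bs'-x\mathbf e_j)\,\Xi(\bs'-x\mathbf e_j,\bs')\dd\bs'.
\]
In the last integral, $x$ enters $\Xi$ only through its first argument, and the integrand is supported on a set of volume at most $1$. Differentiating under the integral proves the lemma.
\end{proof}

Let $O_r$ be the open set of tuples $(y_0,\dots,y_r)$ that do not lie in a common affine hyperplane of $\R^d$. By a \emph{weight} we mean a random variable
\begin{equation}\label{weight}
W=\int\rho(\bs)\,w(Y(\bs))\dd\bs,
\end{equation}
where $\rho\in C_c^\infty(\Delta_r)$ and $w\in C_c^\infty(O_r)$ satisfy $\rho\ge0$, $\int\rho\le1$ and $0\le w\le1$. Note that $0\le W\le1$.

\begin{lemma}\label{Lsmooth}
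For every even $k$, there is a constant $C$, depending only on $k,\rho,w$ and $K$, such that
\[
\big|\E_\pi\big[h(X_0)\,We^{i\xi\cdot S_1}\big]\big|\le C\|h\|\,|\xi|^{-k},\qquad\xi\ne0 .
\]
\end{lemma}

\begin{proof}
For a unit vector $e\in\R^d$, put
\[
w_e(y)=w(y)\Big/\sum_{j=1}^r\big(e\cdot(y_{j-1}-y_j)\big)^k .
\]
By compactness, the denominator is bounded away from zero for $y$ in the support of $w$, uniformly in $e$. The functions $w_e$ thus have a common compact support and uniformly bounded derivatives of each order. Hence $\sup_e\|w_e\|_*<\infty$.

Apply Lemma \ref{Lmove} to $w_e$, with $e=\xi/|\xi|$ and $f=1$. Since $D_j$ is bounded where $w_e(Y)\ne0$, we may differentiate inside the expectation. This gives
\[
\sum_{j=1}^rF_j^{(k)}(0)=(i|\xi|)^k\,\E_\pi\big[h(X_0)\,We^{i\xi\cdot S_1}\big],
\]
and the left side is bounded by $C\|h\|$.
\end{proof}

\subsection{From weak convergence to total variation}

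\begin{lemma}\label{Lcomp}
Let $X^n,h_n,g_n,Z_n$ be as in Theorem \ref{T2}, but assume only that $Z_n(1)$ converges in distribution to some $\zeta$. Fix $\rho$ and $w$, let $W_n$ be the weight (\ref{weight}) built from $Z_n$, and put $\mu_n(A)=\E[W_n\mathbf 1_{\{Z_n(1)\in A\}}]$. Then the measures $\mu_n$ are absolutely continuous and form a relatively compact set in total variation. Moreover, both $\limsup_n\TV(Z_n(1),\zeta)$ and the singular mass of the law of $\zeta$ are at most $1-\liminf_n\E W_n$.
\end{lemma}

\begin{proof}
Define $\mu_n^M$ like $\mu_n$, with the initial density $h_n$ replaced by $\min(h_n,M)$. Fix $M$, and use Lemma \ref{Lsmooth} with $k>d+1$. By Fourier inversion, the measures $\mu_n^M$ have uniformly bounded and uniformly Lipschitz densities. They are also tight. By the Arzel\`a--Ascoli theorem, their densities are relatively compact in $L^1(\R^d)$. By (\ref{UI}), $\mu_n^M\to\mu_n$ in total variation as $M\to\infty$, uniformly in $n$. This proves the first assertion.

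Every subsequence has a further subsequence along which $\mu_n$ converges in total variation to an absolutely continuous measure $\mu$. The law of $Z_n(1)$ dominates $\mu_n$, so the law of $\zeta$ dominates $\mu$. Along this subsequence,
\[
\TV(Z_n(1),\zeta)\le1-(\mu_n\wedge\mu)(\R^d)\longrightarrow1-\mu(\R^d)\le1-\liminf_n\E W_n .
\]
The singular mass of the law of $\zeta$ is also at most $1-\mu(\R^d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $t_n\to\infty$, $X_u^n=X_{t_nu}$ and $g_n=t_ng/B(t_n)$. Rescaling time does not change $K$, and $Z_n(u)=S_{t_nu}/B(t_n)$. Take $r=1$. For a fixed cut point $s$, regular variation shows that $s^{1-H}Y_0=s^{-H}Z_n(s)$ converges in distribution to $\zeta$. Also,
\[
Y_0-Y_1=\frac{Y_0-Z_n(1)}{1-s}.
\]

Given $\eta>0$, choose $M>1$ with $\PP(1/M<|\zeta|<M)>1-\eta$. Since $H\ne1$, there is a non-degenerate compact interval $J\subset(0,1)$ on which either $s^{H-1}\ge2M^2$ or $s^{H-1}\le1/(2M^2)$. Suppose that $s\in J$ and that both $|Z_n(1)|$ and $s^{1-H}|Y_0|$ lie in $(1/M,M)$. Then $|Y_0-Y_1|\ge1/(2M)$, and $(Y_0,Y_1)$ lies in a compact subset of $O_1$ that depends only on $M$ and $J$.

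Choose $w$ equal to $1$ on this compact set, and let $\rho$ be a smooth probability density supported in $J$. Fatou's lemma gives $\liminf_n\E W_n\ge1-2\eta$. Apply Lemma \ref{Lcomp} and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Define $Y(\bs)$ and $W$ from the process $Z$, and put $Z^\circ(u)=Z(u)-uZ(1)$. The numbers $\xi\cdot Y_0,\dots,\xi\cdot Y_r$ are all equal if and only if $\xi\cdot Z^\circ(s_j)=0$ for all $j$. Hence $Y(\bs)\in O_r$ if and only if $Z^\circ(s_1),\dots,Z^\circ(s_r)$ span $\R^d$.

Fix a path of $Z$, and evaluate $Z^\circ$ at independent uniform times. On $\mathcal N$, the values almost surely lie in a proper subspace. On $\mathcal N^c$, each new value has positive probability of lying outside any given proper subspace, so the values eventually span $\R^d$. Therefore
\[
r!\int_{\Delta_r}\mathbf 1_{\{Y(\bs)\in O_r\}}\dd\bs\ \uparrow\ \mathbf 1_{\mathcal N^c}\qquad(r\to\infty).
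\]
Given $\eta>0$, take $r$ large and approximate $r!\,\mathbf 1_{\Delta_r}$ and $\mathbf 1_{O_r}$ from below by $\rho$ and $w$. We obtain a weight with $W\le\mathbf 1_{\mathcal N^c}$ and $\E W\ge\PP(\mathcal N^c)-\eta$.

By finite-dimensional convergence and dominated convergence in $\bs$, the measures $\mu_n$ converge weakly to $\mu=\E[W\mathbf 1_{\{Z(1)\in\cdot\}}]$. In particular, $\E W_n\to\E W$. By Lemma \ref{Lcomp}, $\mu$ is absolutely continuous and $\limsup_n\TV(Z_n(1),Z(1))\le\PP(\mathcal N)+\eta$. For a Lebesgue null set $A$, we get $\PP(Z(1)\in A,\mathcal N^c)\le\mu(A)+\eta=\eta$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CKV}]
Under the stated assumptions, Kipnis and Varadhan \cite{KV} write $S_t$ as a square-integrable martingale with stationary ergodic increments, plus a remainder that is $o(\sqrt t)$ in $\LL^2(\PP_\pi)$. Consequently, under $\PP_\pi$, the finite-dimensional distributions of $(S_{ut}/\sqrt t)_{u\le1}$ converge to those of a Brownian motion with covariance $\Sigma$. Moreover, $\xi^\top\Sigma\xi=2\|(-\A)^{-1/2}(\xi\cdot g)\|^2>0$ for $\xi\ne0$. Hence $\PP(\mathcal N)=0$.

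The convergence transfers to $\PP_\nu$ by a standard argument. Let $F_t$ be a fixed bounded Lipschitz function of $(S_{u_1t},\dots,S_{u_kt})/\sqrt t$. Shifting the path by $s$ changes $F_t$ by $O(s/\sqrt t)$ in $\LL^1(\PP_\pi)$. For bounded $h$ and fixed $s$, reversibility therefore gives
\[
\E_\pi[h(X_0)F_t]-\E_\pi[P_sh(X_0)F_t]\to0\qquad(t\to\infty).
\]
By ergodicity and the spectral theorem, $P_sh\to\pi(h)$ in $\LL^2(\pi)$ as $s\to\infty$. Approximating $\mathrm d\nu/\mathrm d\pi$ by bounded functions yields $\E_\nu F_t-\E_\pi F_t\to0$. Now apply Theorem \ref{T2}.
\end{proof}

\section{Proof of Theorem \ref{T3}}\label{s4}

The statements are invariant under rescaling of time and of $g$, so we take $\lambda=1$ and $b-a=1$. Then $|g|\le1$, $\|g\|\le1/2$ and $N=\sigma^2t$. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\LL_0^2$ be the space of centered functions, and let $\Pi_0$ be the projection onto it. On $\LL^2_0$, the gap gives $\|P_s\|=\|P_s^*\|\le e^{-s}$. Hence $\A^*$ has the same gap, and $G=\int_0^\infty P_s\dd s$ is the inverse of $-\A$ on $\LL_0^2$, with $\|G\|\le1$. Put $\psi=G^*g$. Applying the gap inequality to $Gg$ and to $\psi$, we get
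\begin{equation}\label{poisson}
\max\big(\|Gg\|^2,\|\psi\|^2\big)\le\pi(gGg)=\pi(\psi g)=\frac{\sigma^2}2\le\frac14 .
\end{equation}
In particular, $\sigma^2>0$. Also, $\pi(\psi\A f)=-\pi(gf)$ for $f\in\mathcal D(\A)$.

\subsection{Cram\'er's condition}

The next lemma contains part (i) of the theorem.

\begin{lemma}\label{Lcramer}
For all $t\ge0$ and $\theta\in\R$,
\[
\|e^{t(\A+i\theta g)}\|\le\sqrt5\exp\{-\sigma^2t\min(1,\theta^2)/10\}.
\]
\end{lemma}

\begin{proof}
Let $\theta\ne0$, $\epsilon=\min(1,\theta^2)$, $f\in\mathcal D(\A)$ and $f_t=e^{t(\A+i\theta g)}f$. Write
\[
\alpha=\pi(f_t),\qquad f^\circ=f_t-\alpha,\qquad u=\pi(\psi f^\circ),\qquad v=\pi(gf^\circ).
\]
Then $|u|,|v|\le\|f^\circ\|/2$, and the time derivatives satisfy
\[
(\|f_t\|^2)'\le-2\|f^\circ\|^2,\qquad\alpha'=i\theta v,\qquad u'=-v+i\theta\Big(\frac{\sigma^2}2\alpha+\pi(\psi gf^\circ)\Big).
\]
Consider
\[
\Phi=\|f_t\|^2+\frac{\epsilon}{\theta^2}|\alpha|^2+\frac{2\epsilon}{\theta}\re(i\bar\alpha u).
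\]
Since $\epsilon\le\min(\theta^2,|\theta|)$, we have $\frac12\|f_t\|^2\le\Phi\le\frac52\|f_t\|^2$. In $\Phi'$ the two terms containing $\re(i\bar\alpha v)$ cancel, which leaves
\[
\Phi'\le-2\|f^\circ\|^2-\epsilon\sigma^2|\alpha|^2+2\epsilon\re(\bar vu)-2\epsilon\re\big(\bar\alpha\,\pi(\psi gf^\circ)\big).
\]
The third term is at most $\frac12\|f^\circ\|^2$. By (\ref{poisson}), the fourth is at most $\frac12\epsilon\sigma^2|\alpha|^2+\|f^\circ\|^2$. Hence
\[
\Phi'\le-\tfrac12\epsilon\sigma^2\|f_t\|^2\le-\tfrac15\epsilon\sigma^2\Phi,
\]
and so $\|f_t\|^2\le5e^{-\epsilon\sigma^2t/5}\|f\|^2$. This extends to all $f$ by density.
\end{proof}

Under the sector condition we also obtain decay in $\theta$, after removing an exponentially small mass.

\begin{lemma}\label{Lsplit}
Assume the sector condition and $N\ge24$, and put $m=\lfloor N/24\rfloor$. The law of $S_t$ under $\PP_\pi$ is a sum $\mu_0+\mu_1$ of positive measures such that
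\[
\mu_0(\R)\le(3/4)^m,\qquad\Big|\int e^{i\theta x}\mu_1(\mathrm dx)\Big|\le\frac{C_Km}{\theta^2}\quad(\theta\ne0).
\]
\end{lemma}

\begin{proof}
Let $\ell=t/m$, so that $\sigma^2\ell\ge24$. Fix once and for all a probability density $\rho\in C_c^\infty(0,1)$, and set
\[
D(s)=\frac{S_{s\ell}}s-\frac{S_\ell-S_{s\ell}}{1-s},\qquad W=\int\rho(s)\,\frac{2-e^{iD(s)}-e^{-iD(s)}}4\dd s\in[0,1].
\]
Apply Lemma \ref{Lmove} to the process $X_{\ell u}$ and the function $\ell g$, with $r=d=1$, $w=1$ and $\xi=\theta$. Then
\[
\pi\big(h\,T_\ell[We^{i\theta S_\ell}]f\big)=\tfrac14\big(2F_1(0)-F_1(1/\theta)-F_1(-1/\theta)\big).
\]
The bound on $F_1''$ gives $\|T_\ell[We^{i\theta S_\ell}]\|\le C_K/\theta^2$. On the other hand,
\[
T_\ell[e^{\pm iD(s)}]=e^{s\ell(\A\pm ig/s)}\,e^{(1-s)\ell(\A\mp ig/(1-s))}
\]
has norm at most $5e^{-\sigma^2\ell/10}\le1/2$, by Lemma \ref{Lcramer}. Hence $\|T_\ell[1-W]\|\le3/4$.

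Let $W_j$ be the functional $W$ evaluated on the path over $[(j-1)\ell,j\ell]$. Let $\mu_0$ and $\mu_1$ be the laws of $S_t$ weighted by the first and the second term of
\[
1=\prod_{j=1}^m(1-W_j)+\sum_{j=1}^mW_j\prod_{l<j}(1-W_l).
\]
The mass of $\mu_0$ is $\pi(T_\ell[1-W]^m1)\le(3/4)^m$. The Fourier transform of $\mu_1$ is a sum of $m$ terms. Each is a matrix element of a product of contractions, one of which is $T_\ell[We^{i\theta S_\ell}]$.
\end{proof}

\subsection{The leading eigenvalue}

The following perturbation argument is classical. We give it because the remainder must be proportional to $\sigma^2$.

\begin{lemma}\label{Lpert}
There are holomorphic functions $\Lambda$ and $\kappa$ on $\{|z|<1/4\}$, real for real $z$, such that
\[
\Big|\Lambda(z)-\frac{\sigma^2z^2}2\Big|\le2\sigma^2|z|^3,\qquad|\kappa(z)-1|\le\frac1{15},\qquad\big|\E_\pi e^{zS_t}-\kappa(z)e^{t\Lambda(z)}\big|\le e^{-t/2}.
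\]
For real $z$, they are the limits defined in Section \ref{s2}.
\end{lemma}

\begin{proof}
For $|z|,|\upsilon|\le1/4$, consider on $\LL_0^2$ the operators
\[
M=z\Pi_0g\Pi_0-\upsilon,\qquad R=(-\A-M)^{-1}=\sum_{k\ge0}G(MG)^k.
\]
We have $\|M\|\le|z|+|\upsilon|\le1/2$ and $\|R\|\le2$. By (\ref{poisson}),
\[
\Big|\pi(gRg)-\frac{\sigma^2}2\Big|\le\|\psi\|\,\|Gg\|\sum_{k\ge1}\|M\|^k\le\sigma^2(|z|+|\upsilon|).
\]
In particular, $|z^2\pi(gRg)|\le\sigma^2|z|^2\le1/32$. By Rouch\'e's theorem, the equation $\upsilon=z^2\pi(gRg)$ has exactly one root $\upsilon=\Lambda(z)$ in $\{|\upsilon|<1/4\}$. This root is holomorphic in $z$ and real for real $z$. It satisfies $|\Lambda(z)|\le|z|/8$, and the first estimate follows.

Now take $R$ at $\upsilon=\Lambda(z)$, and put
\[
\phi=1+zRg,\qquad L(f)=\pi(f)+z\,\pi(gR\Pi_0f).
\]
Separating constant and centered parts, one checks that $(\A+zg)\phi=\Lambda\phi$ and $L((\A+zg)f)=\Lambda L(f)$. Since $|L(\phi)-1|=|z^2\pi(gR^2g)|\le1/16$, the function $\kappa=1/L(\phi)$ satisfies the second estimate.

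Let $f_t=e^{t(\A+zg)}(1-\kappa\phi)$. Then $\|f_0\|\le1$, and $L(f_t)=0$ for all $t$. The latter gives $|\pi(f_t)|\le\frac14\|\Pi_0f_t\|$, so
\[
\re\langle(\A+zg)f_t,f_t\rangle\le\Big(-\frac{16}{17}+\frac14\Big)\|f_t\|^2\le-\frac12\|f_t\|^2 .
\]
Thus $\|f_t\|\le e^{-t/2}$. Finally, $\E_\pi e^{zS_t}=\kappa e^{t\Lambda}+\pi(f_t)$.
\end{proof}

\subsection{Inversion}

\begin{proof}[Proof of Theorem \ref{T3}(ii) and (iii)]
Put $\Lambda_0=\Lambda/\sigma^2$. By Lemma \ref{Lpert} and Cauchy's estimates, there is an absolute constant $\theta_0\in(0,1/16]$ such that $|\Lambda_0''-1|\le1/2$ on $\{|z|\le2\theta_0\}$. On this disc, the first four derivatives of $\Lambda_0$ and $\kappa$ are bounded by $C$. Taylor's formula gives, for real $|\beta|,|\theta|\le\theta_0$,
\begin{equation}\label{concave}
0\le\Lambda_0(\beta)\le\tfrac34\beta^2,\qquad\re\Lambda_0(\beta+i\theta)\le\Lambda_0(\beta)-\tfrac14\theta^2 .
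\end{equation}
Set $c=\theta_0/12$ and $\gamma=\theta_0^2/30$, so that $2c^2\le\gamma/2$.

We use the variable $x=ty$, which ranges over $[-cN,cN]$. The equation $N\Lambda_0'(\beta)=x$ has a solution with $|\beta|\le2|x|/N\le\theta_0/6$, which is unique by convexity. Put
\[
J(x)=tI(x/t)=\beta x-N\Lambda_0(\beta),\qquad q(x)=\frac{q_t(x/t)}t=\frac{\kappa(\beta)e^{-J(x)}}{\sqrt{2\pi N\Lambda_0''(\beta)}}.
\]
Since $J''=1/(N\Lambda_0''(\beta))$ and $J(0)=J'(0)=0$, we have
\begin{equation}\label{J}
\frac{x^2}{3N}\le J(x)\le\frac{x^2}N\le c^2N .
\end{equation}

\emph{Step 1: the saddle point.} Define
\[
p(x)=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\kappa(i\theta)\,e^{N\Lambda_0(i\theta)-i\theta x}\dd\theta .
\]
By (\ref{concave}), $|p|\le C$ on $\R$. For $|x|\le cN$, move the contour to $\re z=\beta$. Since $\beta x\ge0$, (\ref{concave}) shows that the horizontal segments contribute at most $Ce^{-N\theta_0^2/5}$. The vertical segment contributes
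\[
\frac{e^{-J(x)}}{2\pi}\int_{-\theta_0}^{\theta_0}\kappa(\beta+i\theta)e^{N\Psi(\theta)}\dd\theta,\qquad\Psi(\theta)=\Lambda_0(\beta+i\theta)-\Lambda_0(\beta)-i\theta\Lambda_0'(\beta).
\]
Both $\Psi(\theta)$ and $-\Lambda_0''(\beta)\theta^2/2$ have real part at most $-\theta^2/4$, and their difference is $-i\Lambda_0'''(\beta)\theta^3/6+O(\theta^4)$. The integrand is therefore the sum of $\kappa(\beta)e^{-N\Lambda_0''(\beta)\theta^2/2}$, an odd function of $\theta$, and an error bounded by
\[
C(\theta^2+N\theta^4+N^2\theta^6)e^{-N\theta^2/4}.
\]
This error has integral $O(N^{-3/2})$, as does the Gaussian tail outside $[-\theta_0,\theta_0]$. Hence
\begin{equation}\label{step1}
|p(x)-q(x)|\le\frac CNq(x)+Ce^{-\gamma N},\qquad|x|\le cN .
\end{equation}

\emph{Step 2: adding a small noise.} Let $\delta=e^{-2\gamma N}$, let $\Gamma$ be standard normal and independent of $X$, and let $p_\delta$ be the density of $S_t+\delta\Gamma$. In the inversion formula for $p_\delta$, use Lemma \ref{Lpert} for $|\theta|\le\theta_0$ and Lemma \ref{Lcramer} for $|\theta|>\theta_0$. Since $t\ge2N$,
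\begin{equation}\label{step2}
\sup_x|p_\delta(x)-p(x)|\le C\big(e^{-t/2}+\delta^2+\delta^{-1}e^{-3\gamma N}\big)\le Ce^{-\gamma N}.
\end{equation}
By (\ref{step1}) and (\ref{step2}), every Borel set $A\subset[-cN,cN]$ satisfies
\begin{equation}\label{noisy}
\Big|\PP_\pi(S_t+\delta\Gamma\in A)-\int_Aq\Big|\le\frac CN\int_Aq+Ce^{-\gamma N/2}.
\end{equation}

\emph{Step 3: removing the noise for intervals.} Since $p_\delta\le C$, for every $x$ we have
\[
\PP_\pi(|S_t-x|\le\delta)\le\frac{\PP_\pi(|S_t+\delta\Gamma-x|\le2\delta)}{\PP(|\Gamma|\le1)}\le C\delta .
\]
Conditioning on $\Gamma$ gives $\PP_\pi(|S_t-x|\le\delta|\Gamma|)\le C\delta$. Apply this to the endpoints of an interval $A$. Removing the noise changes the probability in (\ref{noisy}) by at most $C\delta$, which proves (ii).

\emph{Step 4: removing the noise for Borel sets.} We may assume $N\ge24$, since otherwise it suffices to enlarge $C_K$. By Lemma \ref{Lsplit}, $\mu_1$ has a density. Convolution with the law of $\delta\Gamma$ changes this density pointwise by at most
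\[
C_Km\int_\R\frac{\min(1,\delta^2\theta^2)}{\theta^2}\dd\theta\le C_KN\delta .
\]
Removing the noise thus changes the probability in (\ref{noisy}) by at most $(3/4)^m+C_KN^2\delta\le C_Ke^{-\gamma N/2}$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Ctail}]
Put $J_*=J(cN)$. By (\ref{J}), $c^2N/3\le J_*\le c^2N$. Lemma \ref{Lpert} and Markov's inequality give $\PP_\pi(S_t>cN)\le3e^{-J_*}$. The last term of (\ref{local}) is also at most $Ce^{-J_*}$. By convexity of $J$,
\[
\int_\varepsilon^{y_0}q_t\ge\int_{cN/2}^{3cN/4}q\ge C^{-1}e^{-3J_*/4}.
\]
Since $e^{-J_*/4}\le C/N$, (\ref{tail}) follows from (\ref{local}) with $A=[\varepsilon,y_0]$.

For (\ref{BE}) we may assume $N\ge1$. With $x=u\sqrt N\in[-cN,cN]$, we have
\[
J(x)=\frac{u^2}2+O\Big(\frac{|u|^3}{\sqrt N}\Big),\qquad J(x)\ge\frac{u^2}3,\qquad\frac{\kappa(\beta)}{\sqrt{\Lambda_0''(\beta)}}=1+O\Big(\frac{|u|}{\sqrt N}\Big).
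\]
So $q$ is within $C/\sqrt N$ of the centered normal density of variance $N$, in $L^1[-cN,cN]$. Outside this interval, both the normal law and the law of $S_t$ have mass at most $Ce^{-c^2N/3}$. Now (\ref{BE}) follows from Theorem \ref{T3}(iii).
\end{proof}

\section{Irreversible Chains: Proof of Theorem \ref{T4}}\label{s5}

We construct a chain that measures the length of each excursion and partly rounds it. Each rounding respects a random half of a long list of lattices. Any one lattice is soon lost, as Lemma \ref{Lcramer} requires, but some lattice survives until time $t$.

\subsection{The chain}

Fix $t\ge48$ and $\eta=1/100$. Choose, in this order:
\begin{itemize}
\item an integer $r\ge1$ that a Poisson variable of mean $2t$ exceeds with probability at most $\eta$;
\item an integer $k$ with $(1-2^{-r})^k\le\eta$;
\item distinct primes $p_1,\dots,p_k$ with $12r\sum_j1/p_j\le\eta$, whose product we call $m$;
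\item an integer $R\ge2rm^2/\eta$, the number $\delta=1/(mR)$, and an integer $L\ge2r/(\eta\delta)$.
\end{itemize}
For $x\in\{0,\dots,m-1\}$ and $J\subset\{1,\dots,k\}$, let $x^J\in\{0,\dots,m-1\}$ be congruent modulo $p_j$ to $x$ if $j\in J$, and to $0$ otherwise. Let $M(x,\cdot)$ be the law of $x^J$ for a uniformly random subset $J$.

The state space consists of a point $o$, a \emph{wheel} $\{0,\dots,mL-1\}$, and a \emph{line} $(x,1),\dots,(x,R)$ for each $0\le x<m$. The transitions are as follows.
\begin{itemize}
\item From a wheel state $u$, go to $u+1$ modulo $mL$ at rate $L/\delta$, and to $(x,1)$ at rate $M(\lfloor u/L\rfloor,x)$.
\item From $(x,i)$, go to $(x,i+1)$ at rate $R/(\delta(m-x))$, where $(x,R+1)$ means $o$. This rate is at least $R^2$.
\item From $o$, go to the wheel state $0$ at rate $1$, and to $(x,1)$ at rate $\alpha(x)$. Here $\alpha(x)>0$ is the probability that the chain started at the wheel state $0$ leaves the wheel for $(x,1)$.
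\end{itemize}
The chain is irreducible. Let $\chi$ be the indicator of the complement of $\{o\}$, and let $g=\chi-\pi(\chi)$.

\subsection{The gap and the variance}

The wheel is entered from $o$ at rate $1$ and left at rate $1$, so it has mass $\pi(o)$. The stationary flow from the wheel to $(x,1)$ is $\pi(o)\alpha(x)$, and the flow along line $x$ is $2\pi(o)\alpha(x)$. Hence $\pi(x,i)\le2\pi(o)\alpha(x)/R^2$, and $\pi(o)\ge1/3$.

Let $f$ be real with $f(o)=0$. Write $Q$ for the rate matrix, and put
\[
\mathcal E(f)=\langle-Qf,f\rangle=\tfrac12\sum_{u\ne v}\pi(u)Q(u,v)(f(u)-f(v))^2 .
\]
The jumps from $o$ to the lines give
\[
H:=\pi(o)\sum_x\alpha(x)f(x,1)^2\le2\mathcal E(f).
\]
For a wheel state $u$, average the inequality $f(u)^2\le2f(x,1)^2+2(f(u)-f(x,1))^2$ over its exit distribution. This shows that the wheel contributes at most $2H+4\mathcal E(f)$ to $\pi(f^2)$. On the lines,
\[
f(x,i)^2\le2f(x,1)^2+2R\sum_{j<R}\big(f(x,j+1)-f(x,j)\big)^2,
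\]
so they contribute at most $4H/R+4\mathcal E(f)$. Altogether $\pi(f^2)\le16\,\mathcal E(f)$, and the gap is at least $1/16$.

Now let $f(u)=\pi(o)\E_u[\tau_o]$, where $\tau_o$ is the hitting time of $o$. Then $-Qf=g$ outside $o$, and also at $o$ because both sides are centered. Since $f\ge\pi(o)$ on the wheel,
\[
\sigma^2=2\mathcal E(f)\ge\pi(f^2)/8\ge\pi(o)^3/8\ge1/216 .
\]

\subsection{The exceptional set}

Consider an excursion from $o$ that enters the wheel, stays there for a time $\tau$, and makes $n$ steps around it. Given $\tau$, the number $n$ is Poisson with mean $L\tau/\delta$, so $\E(n/L-\tau/\delta)^2=1/(L\delta)$. The excursion continues along the line $x^J$, where $x\equiv\lfloor n/L\rfloor$ modulo $m$. The time spent on this line, divided by $\delta$, has conditional mean $m-x^J$ and variance at most $m^2/R$.

By Chebyshev's inequality, except with probability $1/(L\delta)+m^2/R\le\eta/r$, the excursion length divided by $\delta$ is within $3$ of the integer $\lfloor n/L\rfloor+m-x^J$. This integer is divisible by $p_j$ for all $j\notin J$.

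If an excursion enters a line directly, its label has law $\alpha$. It can therefore also be realized as $x^J$, with $J$ uniformly random. With the same probability bound, the length divided by $\delta$ is within $1$ of $m-x^J$, which is divisible by $p_j$ for all $j\in J$.

Each excursion thus carries a uniformly random set of primes that divide its integer, and these sets are independent. The first $r$ sets have a common prime with probability $1-(1-2^{-r})^k\ge1-\eta$. The chain leaves $o$ at rate $2$, so with probability at least $1-\eta$ it starts at most $r$ excursions before time $t$. On $\{X_0=X_t=o\}$, the integral $\int_0^t\chi(X_s)\dd s$ is a sum of complete excursion lengths. Put
\[
A=\bigcup_{j=1}^k\delta\big(p_j\Z+[-3r,3r]\big).
\]
The gap gives $P_t(o,o)\ge\pi(o)-e^{-t/16}\ge\frac13-\frac1{20}$. Consequently,
\[
\PP_\pi\Big(\int_0^t\chi(X_s)\dd s\in A\Big)\ge\pi(o)\big(P_t(o,o)-3\eta\big)>0.08 .
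\]

The normal density $\varphi$ with mean $t\pi(\chi)$ and variance $\sigma^2t\ge2/9$ is unimodal and bounded by $1$. Hence $\sum_{l\in\Z}\varphi(y+l\delta p_j)\le1+1/(\delta p_j)\le2/(\delta p_j)$ for all $y$. Integrating over $|y|\le3r\delta$ and summing over $j$ gives
\[
\int_A\varphi\le12r\sum_j\frac1{p_j}\le0.01.
\]
The two laws differ on $A$ by more than $1/20$, which proves Theorem \ref{T4}. \qed

\begin{thebibliography}{99}
\small
\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31 (1960), 1015--1027.
\bibitem{BC} V. Bally and L. Caramellino. On the distances between probability density functions. \emph{Electron. J. Probab.} 19 (2014), no. 110.
\bibitem{BDMMS} E. Bouin, J. Dolbeault, S. Mischler, C. Mouhot and C. Schmeiser. Hypocoercivity without confinement. \emph{Pure Appl. Anal.} 2 (2020), 203--232.
\bibitem{CP} E. A. Carlen and \'E. Pardoux. Differential calculus and integration by parts on Poisson space. In \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, Kluwer, 1990, 63--73.
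\bibitem{Dan} H. E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25 (1954), 631--650.
\bibitem{DLS} Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina. \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society, 1998.
\bibitem{FJS} J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.} 22 (2021), no. 139.
\bibitem{FHL} D. Ferr\'e, L. Herv\'e and J. Ledoux. Limit theorems for stationary Markov processes with $L^2$-spectral gap. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48 (2012), 396--423.
\bibitem{GH} F. G\"otze and C. Hipp. Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64 (1983), 211--239.
\bibitem{GLWY} A. Guillin, C. L\'eonard, L. Wu and N. Yao. Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields} 144 (2009), 669--695.
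\bibitem{HLe} L. Herv\'e and J. Ledoux. A local limit theorem for densities of the additive component of a finite Markov additive process. \emph{Statist. Probab. Lett.} 83 (2013), 2119--2128.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{HL} D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.
\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{Kip} C. Kipnis. Fluctuations des temps d'occupation d'un site dans l'exclusion simple sym\'etrique. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987), 21--35.
\bibitem{KV} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104 (1986), 1--19.
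\bibitem{KM} I. Kontoyiannis and S. P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. \emph{Ann. Appl. Probab.} 13 (2003), 304--362.
\bibitem{KY} S. Kusuoka and N. Yoshida. Malliavin calculus, geometric mixing, and expansion of diffusion functionals. \emph{Probab. Theory Related Fields} 116 (2000), 457--484.
\bibitem{Lez} P. Lezaud. Chernoff and Berry--Ess\'een inequalities for Markov processes. \emph{ESAIM Probab. Statist.} 5 (2001), 183--201.
\bibitem{LLZ} J. Liu, Y. Liu and L. Zhou. Hoeffding's inequality for continuous-time Markov chains. arXiv preprint, April 2024.
\bibitem{NP} I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.} 123 (2013), 651--674.
\bibitem{Pro} Yu. V. Prokhorov. A local theorem for densities. \emph{Dokl. Akad. Nauk SSSR} 83 (1952), 797--800.
\bibitem{Var} S. R. S. Varadhan. Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31 (1995), 273--285.
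\bibitem{Zhu} J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
\end{thebibliography}

\end{document}
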